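\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{An Energy Proof of the Polynomial Turnpike Property for a Class of Oscillating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the polynomial turnpike theorem of Zuyev and Tr\'elat, which concerns a free-endpoint linear-quadratic problem for infinitely many oscillators with one input, under a gap condition on the frequencies and a weighted summability condition on the input coefficients.
The proof consists of one energy estimate and one explicit change of variables, and uses no spectral information on the optimality system.
It gives the same decay rate under a weaker summability condition, with the state measured in a stronger weighted norm.
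\end{abstract}

\section{Introduction}
Solutions of optimal control problems over a long horizon often spend most of the time near an optimal steady state. This is known as the turnpike property (see the survey~\cite{TZsurvey}).
For linear-quadratic problems in Hilbert spaces, exponential stabilizability and detectability lead to an exponential estimate of the distance to that state (see, e.g.,~\cite{PZ,TZZ,BP,GSS}).
For hyperbolic systems that are only weakly observable and controllable, Han and Zuazua~\cite{HZ} obtained an averaged turnpike property and asked for a pointwise polynomial one.

Zuyev and Tr\'elat~\cite{ZT} proved such an estimate for a system of oscillators with separated frequencies $\omega_k$ and nonzero, square-summable input coefficients $b_k$, the terminal state being free.
If the summability condition~\eqref{A3} below holds with $\rho=\beta+1$, $\beta>0$, then the state and costate deviations on $[0,T]$ are ${\mathcal O}\big((t+1)^{-\beta}+(T-t+1)^{-\beta}\big)$ in the norm with weights $|b_k|^{\beta+1}$.
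The original version of~\cite{ZT} takes the initial state in a weighted subspace, and the revised version allows the whole energy space.
Both versions locate the eigenvalues of the Hamiltonian operator, construct Riesz bases in unweighted and weighted spaces, and then solve a two-point boundary value problem uniformly in~$T$.

In this paper, we prove both versions of that theorem without any of these steps. The only external result we use is Ingham's inequality~\cite{Ingham} for the free frequencies $\pm\omega_k$.
We multiply the $k$th mode by a weight that grows polynomially with the distance from $t$ to $\{0,T\}$.
The weight is the same on all modes with $|b_k|\geq\varepsilon$, so that its commutator with the control coupling involves only a tail of the series in~\eqref{A3}.
After an explicit correction of the state, the weighted variables solve the original optimality system up to small errors, which an energy estimate absorbs.
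The argument requires only $\rho\geq\beta+\frac12$, and it controls the state with the larger weights $|b_k|^{\beta+1/2}$.

Each of the ingredients has antecedents. Pairing the state with the costate and invoking observability is the energy method of Porretta and Zuazua~\cite{PZ}, used under weak observability in~\cite{HZ}.
The scheme of rescaling the optimality system and absorbing the errors by a bound independent of $T$ is taken from Gr\"une, Schaller and Schiela~\cite{GSS}, whose weights are scalar exponentials; see also the weighted estimates of~\cite{BP}.
Removing a nonresonant term by solving a commutator equation is the first step of classical averaging and normal form theory~\cite{SVM}.
Our contribution is the choice of a mode-dependent weight for which these tools can be combined.

Section~\ref{sec_modal} sets up the optimization problems and states the result, Theorem~\ref{thm_main}.
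Its proof occupies Section~\ref{sec_proof}: the energy estimate is obtained in Section~\ref{sec_energy}, the weight is built in Section~\ref{sec_weight}, and the two are put together in Section~\ref{sec_end}.
Section~\ref{sec_beam} revisits the beam example of~\cite{ZT}.

\section{The oscillating system and its optimization problems}\label{sec_modal}
Following~\cite{ZT}, we study the system
$$
\dot\xi_k=\omega_k\eta_k,\qquad \dot\eta_k=-\omega_k\xi_k+b_ku,\qquad k\in{\mathbb N}=\{1,2,\dots\},
$$
whose real parameters are subject to the conditions
\begin{equation}\label{A1}
b=(b_k)_{k\in\mathbb N}\in\ell^2,\qquad b_k\neq0\quad\text{for all } k\in\mathbb N,
\tag{$A1$}
\end{equation}
\begin{equation}\label{A2}
\omega_1>0,\qquad \omega_{k+1}-\omega_k\geq\omega_*>0\quad\text{for all } k\in\mathbb N.
\tag{$A2$}
\end{equation}
The decay rate will depend on an exponent $\rho>0$ such that
\begin{equation}\label{A3}
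\sum_{k\geq1}\frac1{|b_k|^{2\rho}}\sum_{j\neq k}\frac{|b_j|^{2(1+\rho)}}{(\omega_j-\omega_k)^2}<\infty .
\tag{$A3$}
\end{equation}
With $x=(\xi,\eta)\in H=\ell^2\times\ell^2$ and $\Omega={\rm diag}(\omega_k)$, the system reads
\begin{equation}\label{cs}
\dot x=Ax+Bu,\qquad A=\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\ b\end{pmatrix}.
\end{equation}
Here $B$ is bounded, and $A$ is skew-adjoint with a bounded inverse. We write $\|\cdot\|$ for the norm of $H$.
Let $D$ be the bounded operator that multiplies $(\xi_k,\eta_k)$ by $|b_k|$. For $q\in\mathbb R$, the space $V_{0,q}$ consists of the sequences with finite norm
$$
\|x\|_{V_{0,q}}=\|D^{-q}x\|=\Big(\sum_{k\geq1}|b_k|^{-2q}(\xi_k^2+\eta_k^2)\Big)^{1/2}.
$$

Solutions of $\dot z=Az+F$ with $F\in L^2(0,T;H)$ are understood in the mild sense. Equivalently, $z\in C([0,T];H)$ has absolutely continuous coordinates, and the equation holds coordinatewise almost everywhere.
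For two such solutions, the product rule in each mode, integrated and then summed over the modes, gives
\begin{equation}\label{pairing}
\Big[\langle z,\tilde z\rangle\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\big(\langle F,\tilde z\rangle+\langle z,\tilde F\rangle\big)\,dt .
\end{equation}

Fix targets $\bar x\in H$ and $\bar u\in\mathbb R$.

\begin{problem}{\em (Static problem)}\label{pb_stat}
Minimize $\|x-\bar x\|^2+|u-\bar u|^2$ over the pairs $(x,u)\in H\times\mathbb R$ with $Ax+Bu=0$.
\end{problem}

\begin{problem}{\em (Dynamic problem)}\label{pb_dyn}
For $T>0$ and $x^0\in H$, minimize
$$
\int_0^T\big(\|x(t)-\bar x\|^2+|u(t)-\bar u|^2\big)\,dt
$$
over $u\in L^2(0,T)$, where $x$ solves~\eqref{cs} with $x(0)=x^0$.
\end{problem}

Each cost is a continuous, coercive and strictly convex function of $u$, so the problems have unique solutions, denoted by $(\hat x,\hat u)$ and $(x,u)$, respectively.
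The static multiplier $\hat\Lambda\in H$ and the costate $\Lambda\in C([0,T];H)$ are defined by
$$
A\hat\Lambda+\hat x-\bar x=0,\qquad\qquad \dot\Lambda=A\Lambda+x-\bar x,\quad\Lambda(T)=0 .
$$
Differentiating the costs with respect to $u$, and using~\eqref{pairing} in the dynamic case, we get $\hat u=\bar u+B^*\hat\Lambda$ and $u=\bar u+B^*\Lambda$.
Hence the deviations $y=x-\hat x$ and $p=\Lambda-\hat\Lambda$ solve the variational system
\begin{equation}\label{var}
\dot y=Ay+BB^*p,\qquad \dot p=Ap+y,\qquad y(0)=x^0-\hat x,\qquad p(T)=-\hat\Lambda .
\end{equation}

We can now state the turnpike estimate.

\begin{theorem}\label{thm_main}
Let $\beta>0$, and let \eqref{A1}, \eqref{A2} and~\eqref{A3} hold with some $\rho\geq\beta+\frac12$.
There is a constant $C>0$, independent of $T$, $x^0$, $\bar x$ and $\bar u$, such that the solutions of Problems~\ref{pb_stat} and~\ref{pb_dyn} satisfy, for all $T>0$ and $t\in[0,T]$,
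\begin{multline}\label{main}
\|x(t)-\hat x\|_{V_{0,-\beta-1/2}}+\|\Lambda(t)-\hat\Lambda\|_{V_{0,-\beta-1}}\\
\leq C\big(\|x^0-\hat x\|+\|\hat\Lambda\|\big)\left(\frac1{(t+1)^\beta}+\frac1{(T-t+1)^\beta}\right).
\end{multline}
\end{theorem}

\begin{remark}
Since $D$ is bounded, we have
$$
\|z\|_{V_{0,-\beta-1}}\leq\|D\|^{1/2}\|z\|_{V_{0,-\beta-1/2}},\qquad \|z\|\leq\|D\|\,\|z\|_{V_{0,1}}.
$$
Take $\rho=\beta+1$. By the first inequality, both deviations in~\eqref{main} may be measured in $V_{0,-\beta-1}$, which is \cite[Theorem~2.1]{ZT} in its revised form.
By the second, $\|x^0-\hat x\|$ may then be replaced by $\|x^0-\hat x\|_{V_{0,1}}$, which gives the original form. (In that version, our condition~\eqref{A3} is labeled $(A5)$.)
\end{remark}

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}
We first diagonalize the free dynamics. For $k\in\mathbb N$, set
$$
x_{\pm k}=\frac{\eta_k\pm i\xi_k}{\sqrt2},\qquad \omega_{-k}=-\omega_k,\qquad b_{-k}=b_k .
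$$
This identifies the complexification of $H$, still denoted by $H$, isometrically with $\ell^2({\mathbb Z}\setminus\{0\})$. Throughout this section, indices run over ${\mathbb Z}\setminus\{0\}$, and
$$
A={\rm diag}(i\omega_k),\qquad D={\rm diag}(|b_k|),\qquad B^*z=\frac1{\sqrt2}\sum_kb_kz_k,\qquad (BB^*)_{jk}=\frac{b_jb_k}2 .
$$
The norms of $L^2(0,T)$ and $L^\infty(0,T)$, for scalar or $H$-valued functions, are written $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The letter $C$ denotes constants independent of $T$ and of the data.

Ingham's inequality~\cite{Ingham} (see also~\cite[Chap.~4]{KL}) states that, if real numbers $\omega_k$ satisfy $|\omega_j-\omega_k|\geq\gamma>0$ for $j\neq k$, and if $L>2\pi/\gamma$, then
$$
\sum_k|a_k|^2\leq C_{\gamma,L}\int_0^L\Big|\sum_ka_ke^{i\omega_ks}\Big|^2ds\qquad\text{for all }(a_k)\in\ell^1 .
$$
By~\eqref{A2}, it applies with $\gamma=\min\{\omega_*,2\omega_1\}$. Fixing $L>2\pi/\gamma$ and taking $a_k=b_kz_k$, we obtain
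\begin{equation}\label{obs}
\|Dz\|^2\leq C\int_0^L|B^*e^{sA}z|^2\,ds\qquad\text{for all }z\in H .
\end{equation}

\subsection{An energy estimate}\label{sec_energy}
Our first lemma bounds the solutions of the variational system with source terms, uniformly in the horizon.

\begin{lemma}\label{lem_energy}
Under Assumptions~\eqref{A1} and~\eqref{A2}, there is a constant $C_0\geq1$, independent of $T>0$, with the following property. If $f,h\in L^2(0,T;H)$ and $Z,P\in C([0,T];H)$ satisfy
\begin{equation}\label{forced}
\dot Z=AZ+BB^*P+Df,\qquad \dot P=AP+Z+h,
\end{equation}
with $D^{-1/2}Z(0)\in H$, then $N\leq C_0R$, where
\begin{align*}
N&=\|Z\|_2+\|DP\|_2+\|Z\|_\infty+\|D^{1/2}P\|_\infty,\\
R&=\|D^{-1/2}Z(0)\|+\|P(T)\|+\|f\|_2+\|h\|_2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $E=(\|Z\|_2^2+\|B^*P\|_2^2)^{1/2}$. Applying~\eqref{pairing} to $\langle Z,P\rangle$ gives
\begin{equation}\label{duality}
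E^2=\langle Z(T),P(T)\rangle-\langle Z(0),P(0)\rangle-\int_0^T\big(\langle f,DP\rangle+\langle Z,h\rangle\big)\,dt\leq NR,
\end{equation}
where we used $|\langle Z(0),P(0)\rangle|\leq\|D^{-1/2}Z(0)\|\,\|D^{1/2}P(0)\|$.
It suffices to show that $N\leq C(E+R)$. Indeed, \eqref{duality} then yields $N\leq C(\sqrt{NR}+R)$, and the lemma follows because $N$ is finite.

Put $F=Z+h$, so that $\|F\|_2\leq E+R$, and let $I_t=[t,t+L]\cap[0,T]$. By Duhamel's formula,
$$
\|P(s)-e^{(s-t)A}P(t)\|^2\leq L\int_{I_t}\|F\|^2\qquad\text{for } s\in I_t .
$$
If $t\leq T-L$, we combine this with~\eqref{obs} for $z=P(t)$. If $t>T-L$, we take $s=T$. In both cases,
$$
\|DP(t)\|^2\leq C\int_{I_t}\big(|B^*P|^2+\|F\|^2\big)+C\,{\bf 1}_{\{t>T-L\}}\|P(T)\|^2 .
$$
Integration over $t\in[0,T]$ gives $\|DP\|_2\leq C(E+R)$. Finally, \eqref{pairing} applied to $\langle Z,Z\rangle$ on $[0,t]$ and to $\langle DP,P\rangle$ on $[t,T]$ gives
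\begin{align*}
\|Z(t)\|^2&\leq\|Z(0)\|^2+2\|Z\|_2\,\|BB^*P+Df\|_2\leq C(E+R)^2,\\
\|D^{1/2}P(t)\|^2&\leq\|D^{1/2}P(T)\|^2+2\|DP\|_2\,\|F\|_2\leq C(E+R)^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Construction of the weight}\label{sec_weight}
Let $\tau(t)=\min\{t,T-t\}$. For a parameter $\varepsilon\in(0,1]$, define
$$
G(t)={\rm diag}\big(g_k(t)\big),\qquad g_k(t)=\theta_k^{1/2}\big(1+\theta_k\tau(t)\big)^\beta,\qquad \theta_k=\varepsilon\min\{|b_k|,\varepsilon\}.
$$
The weight $G$ commutes with $A$, but not with $BB^*$. To compensate for this, we introduce the matrix $W(t)$ with entries
$$
W_{jk}=\frac{b_jb_k\,(g_j-g_k)}{2i\,(\omega_k-\omega_j)}\quad(j\neq k),\qquad W_{kk}=0 .
$$
It is chosen so that, entry by entry,
\begin{equation}\label{comm}
WA-AW=GBB^*-BB^*G .
\end{equation}
The next lemma shows that $\dot G$, $W$ and $\dot W$ are small relative to $G$. It is the only place where~\eqref{A3} is used.

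\begin{lemma}\label{lem_weight}
Under the assumptions of Theorem~\ref{thm_main}, for each $\delta\in(0,1]$ there is an $\varepsilon\in(0,1]$, independent of $T$, such that
\begin{align}
\|D^{-\sigma}\dot Gz\|&\leq\delta\,\|D^{1-\sigma}Gz\|,\label{small1}\\
\|D^{-\sigma}Wz\|&\leq\delta\,\|D^{1-\sigma}Gz\|,\label{small2}\\
\|D^{-1}\dot Wz\|&\leq\delta\,\|DGz\|\label{small3}
\end{align}
for all $z\in H$, $\sigma\in[0,1]$ and $t\in[0,T]$ (with $t\neq T/2$ in \eqref{small1} and~\eqref{small3}).
\end{lemma}

\begin{proof}
For $|j|\neq|k|$, set
$$
M_{jk}=\max\{|b_j|,|b_k|\},\quad m_{jk}=\min\{|b_j|,|b_k|\},\quad
K_{jk}=\frac{M_{jk}^{1+\rho}}{m_{jk}^{\rho}\,|\omega_j-\omega_k|}.
$$
For positive indices, $K_{jk}^2$ is the term of the series~\eqref{A3} indexed by either $(j,k)$ or $(k,j)$. Changing the signs of these indices does not decrease $|\omega_j-\omega_k|$. Therefore $\sum K_{jk}^2<\infty$.
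Since no $b_k$ vanishes, the sets
$$
J_\varepsilon=\{(j,k)\ :\ |j|\neq|k|,\ m_{jk}<\varepsilon\}
$$
decrease to the empty set as $\varepsilon\downarrow0$. We fix $\varepsilon\in(0,1]$ such that
\begin{equation}\label{eps}
\beta\varepsilon\leq\delta,\qquad \sum_{(j,k)\in J_\varepsilon}K_{jk}^2\leq\delta^2 .
\end{equation}
Then $|\dot g_k|\leq\beta\theta_kg_k\leq\delta|b_k|g_k$, which proves~\eqref{small1}.

If $(j,k)\notin J_\varepsilon$, then $\theta_j=\theta_k$, and $W_{jk}$ vanishes identically.
If $(j,k)\in J_\varepsilon$, then both $\theta_j/\theta_k$ and $(1+\theta_j\tau)/(1+\theta_k\tau)$ are at most $M_{jk}/m_{jk}$. As $\rho\geq\beta+\frac12$, it follows that
$$
\max\{g_j,g_k\}\leq(M_{jk}/m_{jk})^\rho\,g_k .
$$
We also have $|g_j-g_k|\leq\max\{g_j,g_k\}$, $|\dot g_j-\dot g_k|\leq2M_{jk}\max\{g_j,g_k\}$ and $|b_jb_k|=M_{jk}m_{jk}$. Consequently,
$$
|W_{jk}|\leq K_{jk}\,m_{jk}\,g_k\leq K_{jk}\,|b_j|^\sigma|b_k|^{1-\sigma}g_k,\qquad
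|\dot W_{jk}|\leq K_{jk}\,|b_j|\,|b_k|\,g_k .
$$
The Cauchy--Schwarz inequality and~\eqref{eps} now give \eqref{small2} and~\eqref{small3}.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm_main}}\label{sec_end}
Take $\delta=1/(12C_0)$ and the corresponding $\varepsilon$ from Lemma~\ref{lem_weight}. For the solution $(y,p)$ of~\eqref{var}, set
\begin{equation}\label{change}
Z=Gy-Wp,\qquad P=Gp .
\end{equation}
For fixed $T$, the functions $g_k$ and $\dot g_k$ are bounded uniformly in $k$, so that $|W_{jk}|+|\dot W_{jk}|\leq C_T|b_jb_k|$. Thus $G$ and $W$ are Lipschitz families of bounded operators, and $Z,P\in C([0,T];H)$.
By \eqref{var} and~\eqref{comm},
$$
\frac d{dt}(W_{jk}p_k)=i\omega_jW_{jk}p_k+\frac{b_jb_k}2(g_j-g_k)p_k+W_{jk}y_k+\dot W_{jk}p_k .
$$
For fixed $j$ and $T$, the right-hand side is dominated by a multiple of $|b_k|(|p_k|+|y_k|)$, whose sum over $k$ is bounded on $[0,T]$. We may therefore sum the integrated identities over $k$, which gives
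$$
\frac d{dt}(Wp)=AWp+GBB^*p-BB^*P+Wy+\dot Wp .
$$
When this is subtracted from $\frac d{dt}(Gy)=AGy+GBB^*p+\dot Gy$, the term $GBB^*p$ cancels. Since also $\dot P=AP+Gy+\dot Gp$, the pair $(Z,P)$ solves~\eqref{forced} with
$$
f=D^{-1}\big((\dot G-W)y-\dot Wp\big),\qquad h=(\dot G+W)p .
$$

Let $N$ and $R$ be as in Lemma~\ref{lem_energy}. Lemma~\ref{lem_weight} with $\sigma=0$ and $\sigma=1$ yields
\begin{equation}\label{Gy}
\|Gy\|\leq\|Z\|+\|DP\|
\end{equation}
on $[0,T]$, and, for $t\neq T/2$,
$$
\|f\|\leq2\delta\|Gy\|+\delta\|DP\|,\qquad \|h\|\leq2\delta\|DP\| .
$$
Hence $f,h\in L^2(0,T;H)$ and $\|f\|_2+\|h\|_2\leq5\delta N$.
At $t=0$ and $t=T$, we have $g_k^2=\theta_k\leq\min\{|b_k|,1\}$. Together with~\eqref{small2} for $\sigma=\frac12$, this gives
$$
\|D^{-1/2}Z(0)\|\leq\|y(0)\|+\delta N,\qquad \|P(T)\|\leq\|p(T)\| .
$$
Thus $R\leq R_0+6\delta N$, where $R_0=\|x^0-\hat x\|+\|\hat\Lambda\|$. By Lemma~\ref{lem_energy}, $N\leq C_0R_0+N/2$. Since $N$ is finite, $N\leq2C_0R_0$.
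Using~\eqref{Gy} and the boundedness of $D^{1/2}$, we conclude that
$$
\|G(t)y(t)\|+\|D^{1/2}G(t)p(t)\|\leq CR_0\qquad\text{for all }t\in[0,T].
$$
It remains to bound the weight from below. We have $c|b_k|\leq\theta_k\leq1$ with $c=\varepsilon\min\{1,\varepsilon/\|D\|\}$, so that
$$
g_k(t)\geq\theta_k^{\beta+1/2}\big(1+\tau(t)\big)^\beta\geq\big(c|b_k|\big)^{\beta+1/2}\big(1+\tau(t)\big)^\beta .
$$
Therefore
$$
\|D^{\beta+1/2}y(t)\|+\|D^{\beta+1}p(t)\|\leq CR_0\,\big(1+\min\{t,T-t\}\big)^{-\beta},
$$
which implies~\eqref{main}. \hfill$\square$

\section{Application to the rotating beam}\label{sec_beam}
Suppose that~\eqref{A2} holds, $\omega_k\asymp k^r$ with $r\geq1$, and $|b_k|\asymp k^{-a}$ with $a>\frac12$. As noted in~\cite[Remark~1]{ZT}, condition~\eqref{A3} is then satisfied whenever
\begin{equation}\label{power}
2a\rho<2r-1 .
\end{equation}
To see this, choose $n$ such that $\omega_k\geq2\omega_j$ for $k>nj$. The terms of~\eqref{A3} with $k\leq nj$ are ${\mathcal O}\big(j^{-2a}(j-k)^{-2}\big)$, and the others are ${\mathcal O}\big(j^{-2a(1+\rho)}k^{2a\rho-2r}\big)$. Both families are summable under~\eqref{power}.

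The Euler--Bernoulli beam clamped to a hub of radius $d>0$, with the angular acceleration $u$ of the hub as input, is modeled by
$$
w_{tt}+c_0^2\,w_{ssss}=-(s+d)\,u(t),\qquad 0<s<l,
$$
with $c_0>0$, $w=w_s=0$ at $s=0$, and $w_{ss}=w_{sss}=0$ at $s=l$.
Its modal form is computed in~\cite[Section~4]{ZT}: it satisfies \eqref{A1} and~\eqref{A2}, with $r=2$ and $a=1$. Hence~\eqref{A3} holds for $0<\rho<\frac32$, and Theorem~\ref{thm_main} gives~\eqref{main} for every $\beta\in(0,1)$. The range obtained in~\cite{ZT} is $\beta\in(0,\frac12)$.

Frequencies of linear growth are also admissible. For $r=1$ and $\frac12<a<1$, condition~\eqref{power} shows that~\eqref{main} holds for $0<\beta<(1-a)/(2a)$.

\section{Conclusion}
Under \eqref{A1}--\eqref{A3} with $\rho\geq\beta+\frac12$, the polynomial turnpike estimate follows from the energy estimate of Lemma~\ref{lem_energy}, applied once to the variables~\eqref{change}.
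The gap condition provides the observability inequality~\eqref{obs}, and the summability condition makes the correction $W$ small.

The spectral approach of~\cite{ZT} provides further information that we have not sought here, including the asymptotics of the Hamiltonian eigenvalues and, in the revised version, a pointwise bound on the optimal control.
We do not claim that the condition $\rho\geq\beta+\frac12$ is necessary.
Since our argument uses only the eigenvectors of the free system, it would be interesting to adapt it to several inputs or to a prescribed terminal state.

\end{document}
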